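\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\def\rset{\mathbb R}
\def\PP{\mathbb P}
\def\PE{\mathbb E}
\def\I{\mathsf I}
\def\Id{\mathbb I}
\def\Tr{\mathsf{Tr}}
\def\df{\mathsf{df}}
\def\rmd{\mathrm d}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Noise variables in sparse Bayesian learning]{On the number of noise variables selected by sparse Bayesian learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On an orthogonal design, sparse Bayesian learning (SBL) selects each irrelevant regressor with probability $0.317$ (\cite{yee15}). We ask how many irrelevant regressors it can be made to select by an unfavorable choice of the design. Consider any design of rank $d$ with no two columns proportional, and a response that is pure Gaussian noise of known variance. We prove that the number $\hat s$ of selected regressors satisfies $\PE[z^{\hat s}]\le((1+z)/2)^d$ for all $z\ge1$. Hence $\hat s$ obeys the Chernoff upper bound for $d$ tosses of a fair coin, whatever the number of columns and their correlations. Versions of the bound hold with a sparse signal and with an estimated variance. We also prove a sharp inequality linking $\hat s$ to the residual sum of squares, in which equality characterizes the orthogonal designs among those of full column rank.
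\end{abstract}

\section{Introduction}
Sparse Bayesian learning (SBL, \cite{tipping01}) gives each coefficient of a linear regression a centered Gaussian prior with its own variance, and estimates these variances by maximum marginal likelihood. Many of the estimates are exactly zero, so the method selects variables without any tuning parameter. On noisy data, the amount of sparsity that results is well understood for orthogonal designs. In that case \cite{yee15} showed that an irrelevant regressor is selected with probability
\[q\eqdef\PP(Z^2>1)\approx0.317,\qquad Z\sim\textbf N(0,1),\]
at every sample size. Related computations for orthogonal designs appear in \cite{aravkin14} and \cite{rudy20}. For designs with independent Gaussian entries, \cite{xiao26} recently described the large-system limit of the stationary points of the likelihood, under regularity assumptions on those points. For an arbitrary design, the only bound on the size of the model that we know of is deterministic: local maxima of the likelihood are achieved with no more regressors than observations (\cite{wipf04}).

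\cite{yee15} left open whether the probability $q$ persists beyond orthogonal designs. It does not, and we shall see that a given irrelevant regressor can be selected with probability arbitrarily close to one. This leads to a different question, which does not seem to have been raised. Suppose that the response is pure noise, and that an adversary chooses beforehand a design of rank $d$, with any number of columns. How many of these columns can SBL be made to select?

For the lasso, tuned so as to select the same variables as SBL on orthogonal designs, the answer is nearly $d$. For SBL we show that it is at most about $d/2$. More precisely, for $z\geq 1$ the generating function $\PE[z^{\hat s}]$ of the number $\hat s$ of selected regressors is bounded by that of the binomial distribution with parameters $d$ and $1/2$. No incoherence or eigenvalue condition is needed, and the number of columns does not enter the bound. The constant $1/2$ cannot be replaced by $q$, although we do not know its best value.

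The origin of the factor two can be seen with one observation and unit variance. When $|y|>1$ the SBL fit is $hy$, with shrinkage factor $h=1-y^{-2}$. Its derivative in $y$ is $1+y^{-2}$, so the derivative and the shrinkage factor add up to $2$. We show, using Oppenheim's inequality for Hadamard products, that correlation between the selected columns can only increase the corresponding sum. On the other hand, the fit is the gradient of a convex function, and a change of variables limits how much such a map can expand the Gaussian measure.

Several ingredients come from earlier work. The link between model size and the formula of \cite{stein81} is familiar for the lasso (\cite{zou07,tibtaylor12,bellec21}). For discontinuous estimators that formula has additional terms (\cite{tib15}), which we handle by convexity. The Hessian of the SBL likelihood goes back to \cite{faul02}, and the matrix $J_0$ in our proof corresponds to the Jacobian computed along smooth branches in \cite[Proposition 1]{xiao26}. Changing variables by the gradient of a convex function is a standard device in optimal transport (\cite{mccann97,cordero02}).

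Section \ref{sec:binom} states the binomial bound, and Section \ref{sec:orth} identifies an extremal property of orthogonal designs. Sparse signals and unknown variance are treated in Section \ref{sec:ext}. Section \ref{sec:ex} gives two examples that limit possible improvements. Section \ref{sec:conclusion} lists open questions, and Section \ref{sec:proofs} contains the proofs.

\section{The size of the model selected by SBL}\label{sec:main}
Let $X\in\rset^{n\times p}$ be a non-random matrix with columns $x_1,\ldots,x_p$ and rank $d$. We use the following two assumptions.

\begin{assumption}\label{A1}
$Y=X\beta_\star+\epsilon$, where $\beta_\star\in\rset^p$, $\epsilon\sim\textbf N(0,\sigma_\star^2\Id_n)$ and $\sigma_\star^2>0$.
\end{assumption}

\begin{assumption}\label{A2}
The columns of $X$ are non-zero, and no two of them are proportional.
\end{assumption}

Assumption H\ref{A2} is needed for the model size to be meaningful, since a prior variance can be split among proportional columns without changing the likelihood.

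For $\sigma^2>0$ and $\gamma\in\Theta\eqdef[0,\infty)^p$, set $\Gamma=\mathsf{diag}(\gamma)$ and $\I_\gamma=\{j:\gamma_j>0\}$. Given $Y=y$, the marginal log-likelihood of SBL is, up to a constant,
\[\ell(\sigma^2,\gamma)=-\frac12\log\det C_\gamma-\frac12y'C_\gamma^{-1}y,\qquad C_\gamma\eqdef\sigma^2\Id_n+X\Gamma X'.\]
Except in Proposition \ref{prop:sigma}, the working variance $\sigma^2$ is fixed, and $\hat\gamma$ is any measurable choice of a global maximizer of $\ell(\sigma^2,\cdot)$ over $\Theta$. Maximizers exist because $\ell$ is continuous and tends to $-\infty$ as $\|\gamma\|\to\infty$. We define
\[\hat\beta\eqdef\hat\Gamma X'C_{\hat\gamma}^{-1}Y,\qquad \hat s\eqdef|\I_{\hat\gamma}|,\qquad \hat h\eqdef\Tr\left(\Id_n-\sigma^2C_{\hat\gamma}^{-1}\right).\]
Thus $\hat\beta$ is the SBL estimator, $\hat s$ is the number of its non-zero components, and $\hat h\in[0,\hat s]$ is the effective number of parameters of \cite{mackay92}.

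\subsection{A binomial bound}\label{sec:binom}
If the columns are orthogonal, $\beta_\star=0$ and $\sigma=\sigma_\star$, then $\hat s$ is binomial with parameters $d$ and $q$. In general the selection events are dependent, and the likelihood can have many local maxima. A binomial bound holds nevertheless.

\begin{theorem}\label{thm:main}
Assume H\ref{A1}-\ref{A2} with $\beta_\star=0$, and set
\[\alpha\eqdef\max\left(\frac12,\;\frac{\sigma_\star^2}{\sigma^2+\sigma_\star^2}\right).\]
Then for all $z\ge1$,
\[\PE\left[z^{\hat s}\right]\le(1-\alpha+\alpha z)^d.\]
\end{theorem}
\begin{proof}Given in Section \ref{proof:main}.\end{proof}

\begin{corollary}\label{coro}
Under the assumptions of Theorem \ref{thm:main}, for all $u>0$,
\[\PE[\hat s]\le\alpha d,\qquad \PP(\hat s\ge\alpha d+u)\le e^{-2u^2/d},\qquad \PP(\hat s=d)\le\alpha^d.\]
\end{corollary}
\begin{proof}Given in Section \ref{proof:main}.\end{proof}

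When the variance is known or overestimated, $\alpha=1/2$. The probability of a false selection, averaged over the $p$ regressors, is then at most $d/(2p)$. This never exceeds $1/2$, and it is smaller than $q$ as soon as $p\ge1.58\,d$. The same bounds apply to the hard-thresholded estimator of \cite{yee15}, whose support is contained in $\I_{\hat\gamma}$.

\begin{remark}\label{rem:lasso}
Take $\sigma=\sigma_\star=1$, $\beta_\star=0$ and columns of unit norm. On an orthogonal design, the minimizer of $\frac12\|Y-X\beta\|^2+\|\beta\|_1$ has the same support as $\hat\beta$. Yet no bound like that of Theorem \ref{thm:main} holds for it. Let $n=d$, and let the columns form a $1/2$-net of the unit sphere. The lasso residual $r$ satisfies $\|X'r\|_\infty\le1$, hence $\|r\|\le2$. By \cite{tibtaylor12}, for any design the expected rank of the columns selected by the lasso equals its degrees of freedom $\PE[\epsilon'(Y-r)]$. Here this is at least $d-2\sqrt d$.
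\end{remark}

\subsection{An extremal property of orthogonal designs}\label{sec:orth}
The mean of $\hat s$ satisfies a more precise inequality, which is attained. We write $\df\eqdef\sigma_\star^{-2}\PE[\epsilon'X\hat\beta]$.

\begin{theorem}\label{thm:orth}
Assume H\ref{A1}-\ref{A2}. Then
\begin{equation}\label{eq:df}
2\,\PE[\hat s]\le\df+\PE[\hat h].
\end{equation}
If $\beta_\star=0$ and $\sigma=\sigma_\star$, this inequality can be written as
\begin{equation}\label{eq:aic}
\PE\left[\frac{\|Y-X\hat\beta\|^2}{\sigma^2}+2\hat s\right]\le n.
\end{equation}
Equality holds if the columns of $X$ are orthogonal. If $X$ has full column rank, it holds only in that case.
\end{theorem}
\begin{proof}Given in Section \ref{proof:orth}.\end{proof}

The left side of (\ref{eq:aic}) is the expected Akaike criterion of the SBL fit, with one parameter counted for each selected regressor. The right side is the expected criterion of the true, empty model. So on average this criterion never favors the true model, and on every correlated design of full column rank it strictly favors the fit to the noise.

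\subsection{Sparse signals and unknown variance}\label{sec:ext}
The effect of a signal is controlled by the quantity
\[g(\beta)\eqdef\sum_{j:\,\beta_j\ne0}\left\{1+\log\left(1+\frac{\beta_j^2\|x_j\|^2}{\sigma^2}\right)\right\}.\]

\begin{theorem}\label{thm:signal}
Assume H\ref{A1}-\ref{A2} and $\sigma=\sigma_\star$, and write $g=g(\beta_\star)$. Then
\[\PE[\hat s]\le s_0\eqdef\frac d2+\frac{\sqrt{gd}}2+g.\]
Moreover, for all $u>0$, with probability at least $1-2e^{-u}$,
\[\hat s\le s_0+\left(\sqrt d+\sqrt g\right)\sqrt{u/2}.\]
\end{theorem}
\begin{proof}Given in Section \ref{proof:signal}.\end{proof}

For instance, suppose that $\|x_j\|^2=n$ and that $\beta_\star/\sigma$ has $s$ non-zero components, bounded by a power of $n$. Then $g=O(s\log n)$. If $d\to\infty$ and $s\log n=o(d)$, we obtain $\hat s\le(1/2+o_P(1))d$ uniformly over the designs.

\begin{remark}
One cannot replace $g$ by a function of $s$ alone. Let $\sigma=1$, let $e_0,\ldots,e_m$ be the canonical basis of $\rset^{m+1}$, and set $\mu=a(e_1+\cdots+e_m)$. Take as columns $e_1,\ldots,e_m$ and $e_0\pm\delta\mu$. Then $\mu=X\beta_\star$ with $s=2$. For fixed $y$, the maximizers stay bounded as $\delta\to0$. Their limit points maximize the likelihood for $\delta=0$, and so give variance $(y_j^2-1)_+$ to $e_j$ for $j\geq 1$. By Fatou's lemma, $\liminf_{\delta\to0}\PE[\hat s]\ge(d-1)\PP(|a+Z|>1)$, which is close to $d-1$ for large $a$.
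\end{remark}

The next result covers the joint estimation of the variance.

\begin{proposition}\label{prop:sigma}
Assume H\ref{A1}-\ref{A2} with $\beta_\star=0$ and $n\ge d+2$. Let $(\hat\sigma^2,\hat\gamma)$ maximize $\ell$ over $(0,\infty)\times\Theta$. Then for all $\theta\in(0,1]$ and $u>0$,
\[\PP\left(\hat s\ge\frac d{1+\theta}+u\right)\le ne^{-2u^2/d}+\PP(\chi^2_{n-d}<\theta n)+\PP(\chi_n^2>2n).\]
In particular, if $d/n\to\kappa\in[0,1)$ and $d/\log n\to\infty$, then $\hat s/d\le(2-\kappa)^{-1}+o_P(1)$.
\end{proposition}
\begin{proof}Given in Section \ref{proof:sigma}.\end{proof}

\subsection{Two examples}\label{sec:ex}
In this section we assume H\ref{A1} with $\beta_\star=0$ and $\sigma=\sigma_\star$. The first example shows that there is no analogue of Theorem \ref{thm:main} for an individual regressor.

\begin{proposition}\label{prop:single}
For every $\delta>0$ there is a design satisfying H\ref{A2} in which one regressor is selected with probability at least $1-\delta$, and another with probability at most $\delta$.
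\end{proposition}
\begin{proof}Given in Section \ref{proof:single}.\end{proof}

In view of Theorem \ref{thm:orth}, one might expect orthogonal designs to maximize $\PE[\hat s]$ among the designs of a given rank. The second example shows that they do not.

\begin{proposition}\label{prop:q}
There is a constant $c>0$ such that, for every even $d$, some design of rank $d$ satisfying H\ref{A2} has $\PE[\hat s]\ge(q+c)d$.
\end{proposition}
\begin{proof}Given in Section \ref{proof:q}.\end{proof}

\section{Conclusion}\label{sec:conclusion}
The probability that SBL selects a given noise variable depends heavily on the design. The total number of noise variables that it selects is controlled by the rank alone, and with known variance it is at most half the rank on average. This is a much weaker property than consistent selection, but it holds for every design without proportional columns.

Three questions remain open. First, the supremum of $\PE[\hat s]/d$ over all such designs, under pure noise of known variance, lies in $(q,1/2]$, and we have not determined it. Second, the design of Proposition \ref{prop:q} has $p=3d/2$ columns, so it is still possible that $\PE[\hat s]\le qp$ for every design. Corollary \ref{coro} proves this when $p\ge d/(2q)$. Third, our results concern the global maximizer, which is how the estimator is defined in \cite{yee15}, whereas the EM algorithm may converge to a local one. Global optimality is what makes the fit the gradient of a convex function, and we do not know whether a similar bound holds for all local maximizers.

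\section{Proofs}\label{sec:proofs}
\subsection{Preliminary lemmas}
Replacing $(y,\beta_\star,\gamma)$ by $(y/\sigma,\beta_\star/\sigma,\gamma/\sigma^2)$, we may take $\sigma=1$. The noise variance is then $v\eqdef\sigma_\star^2/\sigma^2$. The matrix $C_\gamma$ acts as the identity on the orthogonal complement of the column space of $X$. Hence the set of maximizers, and the values of $\hat s$, $\hat h$ and $X\hat\beta$ attached to each of them, depend only on the projection of $y$ on the column space. Conditioning on the other component, which is independent of this projection, we may take $n=d$. These conventions apply everywhere except in Section \ref{proof:sigma}. Set
\[L(y,\gamma)\eqdef\log\det C_\gamma+y'C_\gamma^{-1}y,\qquad\Phi(y)\eqdef\min_{\gamma\in\Theta}L(y,\gamma).\]
Differentiating in $\gamma_j$ shows that any minimizer $\gamma$ satisfies
\begin{equation}\label{eq:kkt}
(x_j'C_\gamma^{-1}y)^2\le x_j'C_\gamma^{-1}x_j\quad\mbox{for all }j,\mbox{ with equality if }j\in\I_\gamma.
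\end{equation}

Given $y$ and a minimizer $\gamma$, we write
\[C=C_\gamma,\qquad r=C^{-1}y,\qquad k=|\I_\gamma|,\qquad h=\Tr(\Id-C^{-1}).\]
The fitted vector is $X\Gamma X'r=y-r$. For $j\in\I_\gamma$, the number $c_j=x_j'r$ is non-zero by (\ref{eq:kkt}). Let $U$ be the $d\times k$ matrix with columns $U_j=x_j/c_j$, $j\in\I_\gamma$, and set
\[D=\mathsf{diag}(\gamma_jc_j^2),\qquad R=U'C^{-1}U,\qquad M=R-\tfrac12R\circ R,\]
where $\circ$ is the entrywise product. Then $C=\Id+UDU'$, all the entries of $U'r$ equal $1$, and $R$ has unit diagonal by (\ref{eq:kkt}). Since $\Id-C^{-1}=C^{-1}UDU'$ and $y=Cr$, we get
\begin{equation}\label{eq:h}
h=\Tr(DR)=\Tr(D),\qquad y'r=\|r\|^2+h.
\end{equation}
When $k=0$ we have $h=0$ and $r=y$, and the second identity still holds.

\begin{lemma}\label{lem:local}
Assume H\ref{A2} and $k\ge1$. For small $\eta\in\rset^{\I_\gamma}$, let $\gamma(\eta)$ be obtained by adding $\eta_j/c_j^2$ to $\gamma_j$ for each $j\in\I_\gamma$. As $(\delta,\eta)\to0$,
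\begin{equation}\label{eq:taylor}
L(y+\delta,\gamma(\eta))=\Phi(y)+2r'\delta+\delta'C^{-1}\delta-2\eta'U'C^{-1}\delta+\eta'M\eta+o(\|\delta\|^2+\|\eta\|^2).
\end{equation}
Moreover $M\succeq0$, and $U$ has rank $k$.
\end{lemma}
\begin{proof}
Write $C_{\gamma(\eta)}=C+E$, where $E=U\mathsf{diag}(\eta)U'$, and note that $Er=U\eta$. Up to terms of third order,
\[\log\det(C+E)=\log\det C+\sum_j\eta_j-\tfrac12\eta'(R\circ R)\eta,\]
and
\[(y+\delta)'(C+E)^{-1}(y+\delta)=(y+\delta)'C^{-1}(y+\delta)-\sum_j\eta_j-2\eta'U'C^{-1}\delta+\eta'R\eta.\]
Adding the two gives (\ref{eq:taylor}). Taking $\delta=0$ gives $M\succeq0$.

Suppose that $Ua=0$ for some $a\ne0$, and choose such an $a$ with minimal support $S$. By H\ref{A2}, $|S|\ge3$. Since $a'Ra=0$ and $M\succeq0$,
\[\Big\|C^{-1/2}\Big(\sum_{j\in S}a_jU_jU_j'\Big)C^{-1/2}\Big\|_F^2=a'(R\circ R)a\le0.\]
Hence $\sum_{j\in S\setminus\{i\}}a_jU_jU_j'=-a_iU_iU_i'$ for any $i\in S$. By minimality of $S$, the vectors $U_j$ on the left are linearly independent, so the left side has rank $|S|-1\ge2$. The right side has rank one, a contradiction.
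\end{proof}

The next lemma is the step that removes the dependence on the design. It uses Oppenheim's inequality: if $P$ and $Q$ are positive semi-definite, then $P\circ Q$ is positive semi-definite and $\det(P\circ Q)\ge\det(P)\prod_iQ_{ii}$ (\cite[Sections 7.5 and 7.8]{horn13}).

\begin{lemma}\label{lem:matrix}
Let $R$ be positive definite with unit diagonal, let $D$ be diagonal, and set
\[A=R^{-1/2}(R\circ R)R^{-1/2},\qquad B=\Id-R^{1/2}DR^{1/2}.\]
Suppose that $A\prec2\Id$ and $0\prec B\preceq\Id$, and let $K=A(2\Id-A)^{-1}$. Then for all $t\in(0,1)$,
\[\det(\Id+tBK)\ge(1+t)^{\Tr(B)}.\]
Furthermore $\Tr(BK)\ge\Tr(B)$, with strict inequality unless $R=\Id$.
\end{lemma}
\begin{proof}
By Oppenheim's inequality, $A\succ0$ and $\det A\ge1$. The matrix $R\circ R-R$ has zero diagonal, so
\[\Tr[(\Id-B)(A-\Id)]=\Tr[D(R\circ R-R)]=0.\]
Since $\log A\preceq A-\Id$ and $\Id-B\succeq0$, it follows that
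\begin{equation}\label{eq:key}
\Tr(B\log A)=\log\det A-\Tr[(\Id-B)\log A]\ge0.
\end{equation}

We next claim that for any $G\succeq0$ and any $0\preceq P\preceq\Id$,
\begin{equation}\label{eq:jensen}
\log\det(\Id+PG)\ge\Tr[P\log(\Id+G)].
\end{equation}
The left side equals $\log\det(\Id+G^{1/2}PG^{1/2})$ and is concave in $P$, while the right side is linear. As $P$ is a convex combination of orthogonal projections, it suffices to treat $P=VV'$, where $V$ has orthonormal columns $V_i$. We may choose these columns so that $V'GV$ is diagonal. The left side is then $\sum_i\log(1+V_i'GV_i)$. By Jensen's inequality in an eigenbasis of $G$, this is at least $\sum_iV_i'\log(\Id+G)V_i$, which proves (\ref{eq:jensen}).

For $x<\log2$, the function
\[\phi(x)\eqdef\log\left(1+\frac{te^x}{2-e^x}\right)=\sum_{i\ge1}\frac{1-(1-t)^i}{i\,2^i}e^{ix}\]
is convex and increasing. Therefore $\log(\Id+tK)=\phi(\log A)\succeq\log(1+t)\Id+\phi'(0)\log A$, with $\phi'(0)>0$. Applying (\ref{eq:jensen}) and then (\ref{eq:key}), we obtain
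\[\log\det(\Id+tBK)\ge\Tr[B\log(\Id+tK)]\ge\Tr(B)\log(1+t).\]

Similarly, $e^x/(2-e^x)$ is strictly convex, with value $1$ and slope $2$ at $x=0$. So $K-\Id-2\log A$ is positive semi-definite, and is non-zero unless $A=\Id$. Together with $B\succ0$ and (\ref{eq:key}), this gives $\Tr(BK)\ge\Tr(B)$, strictly unless $A=\Id$. Finally, $A=\Id$ means that $R_{ij}^2=R_{ij}$ for all $i,j$. This forces $R=\Id$, because $|R_{ij}|<1$ for $i\ne j$.
\end{proof}

We now use global optimality. The function
\[F(y)\eqdef\tfrac12\left(\|y\|^2-\Phi(y)\right)=\max_{\gamma\in\Theta}\tfrac12\left\{y'(\Id-C_\gamma^{-1})y-\log\det C_\gamma\right\}\]
is finite and convex on $\rset^d$, as a maximum of convex quadratic functions. By Alexandrov's theorem (\cite[Section 6.4]{evans92}), at Lebesgue almost every $y$ it is differentiable and there is a symmetric matrix $J=J(y)\succeq0$ such that
\begin{equation}\label{eq:alex}
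F(y+\delta)=F(y)+\nabla F(y)'\delta+\tfrac12\delta'J\delta+o(\|\delta\|^2).
\end{equation}
We call such a point $y$ regular.

\begin{lemma}\label{lem:jac}
Assume H\ref{A2}. Let $y$ be regular, and let $\gamma$ be any minimizer of $L(y,\cdot)$. Then $\nabla F(y)=y-r$, and for all $t\in(0,1)$,
\[\det\big((1-t)\Id+tJ\big)\ge(1-t)^{d-k}(1+t)^{k-h},\qquad\Tr(J)\ge2k-h.\]
The last inequality is strict if $k\ge1$ and $R\ne\Id$.
\end{lemma}
\begin{proof}
We have $\Phi\le L(\cdot,\gamma)$ with equality at $y$. Hence $\nabla\Phi(y)=2r$, that is $\nabla F(y)=y-r$. If $k=0$, both inequalities follow from $J\succeq0$.

Let $k\ge1$, so that $R\succ0$ by Lemma \ref{lem:local}. Since $\Phi(y+\delta)\le L(y+\delta,\gamma(\eta))$, comparing the second-order terms of (\ref{eq:taylor}) and (\ref{eq:alex}) gives
\begin{equation}\label{eq:compare}
\delta'(\Id-J)\delta\le\delta'C^{-1}\delta-2\eta'U'C^{-1}\delta+\eta'M\eta\qquad\mbox{for all }\delta,\eta.
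\end{equation}
If $Ma=0$ for some $a\ne0$, then taking $\delta=Ua$ and $\eta=\lambda a$ with $\lambda\to\infty$ sends the right side to $-\infty$. Hence $M\succ0$. Minimizing over $\eta$ in (\ref{eq:compare}), we get
\[J\succeq J_0\eqdef\Id-C^{-1}+C^{-1}UM^{-1}U'C^{-1}\succeq0.\]

The matrix $J_0$ vanishes on the orthogonal complement of the range of $U$. To describe it on that range, note that $C^{-1}=\Id-UDU'C^{-1}$. Therefore
\[C^{-1}U=U(\Id-DR),\qquad J_0U=U\left[\Id+(\Id-DR)(M^{-1}R-\Id)\right].\]
Define $A$, $B$ and $K$ as in Lemma \ref{lem:matrix}. Since $R^{-1/2}MR^{-1/2}=\Id-A/2$, we have $A\prec2\Id$ and $R^{1/2}M^{-1}R^{1/2}-\Id=K$. With $\tilde U=UR^{-1/2}$, the two identities become
\[C^{-1}\tilde U=\tilde UB,\qquad J_0\tilde U=\tilde U(\Id+BK).\]
The first shows that the eigenvalues of $B$ are eigenvalues of $C^{-1}$, so that $0\prec B\preceq\Id$. The second shows that
\[\det\big((1-t)\Id+tJ_0\big)=(1-t)^{d-k}\det(\Id+tBK),\qquad\Tr(J_0)=k+\Tr(BK).\]
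By (\ref{eq:h}), $\Tr(B)=k-h$, and Lemma \ref{lem:matrix} completes the proof.
\end{proof}

The fit $\nabla F$ can be discontinuous. The next lemma shows that, by convexity, this only turns two classical identities into inequalities in the direction that we need.

\begin{lemma}\label{lem:gauss}
Let $Y=\mu+\epsilon$, with $\mu\in\rset^d$ and $\epsilon\sim\textbf N(0,v\Id_d)$, and let $r=Y-\nabla F(Y)$. For all $t\in(0,1)$,
\begin{equation}\label{eq:cov}
\PE\left[\det\big((1-t)\Id+tJ(Y)\big)\exp\left(\frac{t\,\epsilon'r}v-\frac{t^2\|r\|^2}{2v}\right)\right]\le1.
\end{equation}
Moreover
\begin{equation}\label{eq:stein}
v\,\PE[\Tr(J(Y))]\le\PE[\epsilon'\nabla F(Y)].
\end{equation}
\end{lemma}
\begin{proof}
Let $F_\tau$ be the convolution of $F$ with $\tau^{-d}\rho(\cdot/\tau)$, where $\rho$ is a smooth, even probability density with compact support. Then $F_\tau$ is smooth and convex. At a regular point $y$, the remainder in (\ref{eq:alex}) contributes $o(\tau^{2-i})$ to the derivatives of order $i$ of $F_\tau$. Hence $\nabla F_\tau(y)\to\nabla F(y)$ and $\nabla^2F_\tau(y)\to J(y)$ as $\tau\to0$.

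The map $T_\tau(y)=(1-t)y+t\nabla F_\tau(y)$ is the gradient of a smooth, strongly convex function. It is thus injective, with a positive definite Jacobian. If $\varphi_v$ denotes the density of $\epsilon$, the change of variables formula gives
\[\int\varphi_v(T_\tau(y)-\mu)\det\big((1-t)\Id+t\nabla^2F_\tau(y)\big)\rmd y\le1.\]
At regular points, $T_\tau(y)-\mu\to(y-\mu)-tr$. Fatou's lemma yields (\ref{eq:cov}).

By Lemma \ref{lem:jac}, $\|\nabla F(y)\|\le\|y\|$ almost everywhere. So $\nabla F_\tau$ grows at most linearly, uniformly in $\tau\le1$, and so does $\nabla^2F_\tau$ for each fixed $\tau$. Gaussian integration by parts gives $v\,\PE[\Tr(\nabla^2F_\tau(Y))]=\PE[\epsilon'\nabla F_\tau(Y)]$. We obtain (\ref{eq:stein}) by Fatou's lemma on the left and dominated convergence on the right.
\end{proof}

The last lemma bounds the cost of adding a sparse signal.

\begin{lemma}\label{lem:sub}
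For all $w\in\rset^d$ and $\beta\in\rset^p$, $\Phi(w+X\beta)\le\Phi(w)+g(\beta)$.
\end{lemma}
\begin{proof}
Let $\gamma$ minimize $L(w,\cdot)$, and set $\bar\gamma_j=\gamma_j+\beta_j^2$. Adding $\beta_j^2x_jx_j'$ to a matrix $C\succeq\Id$ multiplies its determinant by $1+\beta_j^2x_j'C^{-1}x_j\le1+\beta_j^2\|x_j\|^2$. This accounts for the logarithms in $g(\beta)$. Furthermore,
\begin{align*}
(w+X\beta)'C_{\bar\gamma}^{-1}(w+X\beta)&=\max_{a\in\rset^d}\Big\{2a'w-a'C_\gamma a+\sum_j\left(2\beta_jx_j'a-(\beta_jx_j'a)^2\right)\Big\}\\
&\le w'C_\gamma^{-1}w+|\{j:\beta_j\ne0\}|.\qedhere
\end{align*}
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{coro}}\label{proof:main}
\begin{proof}
We first allow any $\beta_\star$, and set $\mu=X\beta_\star$ and $b=\min(1,1/v)$. Consider a regular point and any minimizer at that point. By (\ref{eq:h}),
\[t\,\epsilon'r-\frac{t^2}2\|r\|^2=\left(t-\frac{t^2}2\right)\|r\|^2+th-t\mu'r\ge th-t\mu'r.\]
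By Lemma \ref{lem:jac}, the integrand in (\ref{eq:cov}) is therefore at least
\[(1-t)^{d-k}(1+t)^{k-h}\big(e^{t/v}\big)^he^{-t\mu'r/v}.\]
Both $1+t$ and $e^{t/v}$ are at least $1+bt$, and $0\le h\le k$. Hence
\begin{equation}\label{eq:master}
\PE\left[(1-t)^{d-\hat s}(1+bt)^{\hat s}e^{-t\mu'r/v}\right]\le1,\qquad t\in(0,1).
\end{equation}

Now let $\mu=0$ and $z=(1+bt)/(1-t)$, which ranges over $(1,\infty)$. Then (\ref{eq:master}) reads $\PE[z^{\hat s}]\le(1-t)^{-d}$. Since $\alpha=1/(1+b)$, we have $1-\alpha+\alpha z=1/(1-t)$, and the theorem is proved.

The first claim of the corollary follows by differentiating at $z=1$. The third follows by dividing by $z^d$ and letting $z\to\infty$. For the second, use Markov's inequality with $z=e^\lambda$ and $\lambda=4u/d$, together with Hoeffding's bound $1-\alpha+\alpha e^\lambda\le e^{\alpha\lambda+\lambda^2/8}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:orth}}\label{proof:orth}
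\begin{proof}
By (\ref{eq:stein}) and Lemma \ref{lem:jac},
\[\df\ge\PE[\Tr(J(Y))]\ge\PE[2\hat s-\hat h],\]
which is (\ref{eq:df}). By (\ref{eq:h}), $(X\hat\beta)'(Y-X\hat\beta)=\hat h$. This identity is unaffected by the component of $Y$ orthogonal to the columns. So in the original space $\rset^n$,
\[\|Y-X\hat\beta\|^2=\|Y\|^2-Y'X\hat\beta-\hat h.\]
When $\beta_\star=0$ and $v=1$, the right side has mean $n-\df-\PE[\hat h]$. Thus (\ref{eq:aic}) is a restatement of (\ref{eq:df}).

Suppose that the columns are orthogonal. In the basis $x_j/\|x_j\|$, the fit has coordinates $h_jy_j$, with $h_j=(1-y_j^{-2})_+$, and $\hat h=\sum_jh_j$. Each coordinate is a Lipschitz function of $y_j$, with derivative $2-h_j$ if $|y_j|>1$ and $0$ if $|y_j|<1$. Gaussian integration by parts gives equality in (\ref{eq:df}).

Suppose now that $p=d$ and that $X'X$ is not diagonal. If $\gamma_j=0$, then $C_\gamma$ acts as the identity on the line orthogonal to the other columns. Hence $L(y,\gamma)$ is at least the squared distance from $y$ to the span of those columns. At $y_\lambda=\lambda\sum_ix_i$ this squared distance is a positive multiple of $\lambda^2$, whereas $\Phi(y_\lambda)=O(\log\lambda)$ by Lemma \ref{lem:sub}. Fix a large $\lambda$. By continuity, for $y$ in a neighborhood of $y_\lambda$, every minimizer has full support. For such a minimizer, $X'C^{-1}X=((X'X)^{-1}+\Gamma)^{-1}$ is not diagonal, so $R\ne\Id$. By Lemma \ref{lem:jac}, $\Tr(J(Y))>2\hat s-\hat h$ with positive probability, and (\ref{eq:df}) is strict.
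\end{proof}

\subsection{Proof of Theorem \ref{thm:signal}}\label{proof:signal}
\begin{proof}
Here $v=b=1$. We need an upper bound on the term $a\eqdef\mu'r$ in (\ref{eq:master}). For $\theta\in[0,1]$ we have $g(\theta\beta_\star)\le g$, so Lemma \ref{lem:sub} gives
\[\Phi(Y)\le L(Y-\theta\mu,\hat\gamma)+g=\Phi(Y)-2\theta a+\theta^2\mu'C^{-1}\mu+g.\]
Also
\[\mu'C^{-1}\mu=\epsilon'C^{-1}\epsilon+2a-Y'C^{-1}Y\le\|\epsilon\|^2+2a.\]
If $a>0$, the choice $\theta=a/(\|\epsilon\|^2+2a)$ yields $a^2\le g(\|\epsilon\|^2+2a)$. In all cases, therefore,
\[a\le\Delta\eqdef2g+\sqrt g\,\|\epsilon\|.\]

Take $t=\tanh\lambda$ in (\ref{eq:master}), with $\lambda>0$. Then $1\pm t=e^{\pm\lambda}/\cosh\lambda$ and $ta\le\lambda\Delta$, so that
\[\PE\left[e^{\lambda(2\hat s-d-\Delta)}\right]\le(\cosh\lambda)^d\le e^{d\lambda^2/2}.\]
It follows that $2\,\PE[\hat s]\le d+\PE[\Delta]$, and that $2\hat s\le d+\Delta+\sqrt{2du}$ with probability at least $1-e^{-u}$. Recall that $\epsilon$ is now standard Gaussian in dimension $d$. So $\PE\|\epsilon\|\le\sqrt d$, and by Gaussian concentration $\|\epsilon\|\le\sqrt d+\sqrt{2u}$ with probability at least $1-e^{-u}$. Both claims follow.
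\end{proof}

\subsection{Proof of Proposition \ref{prop:sigma}}\label{proof:sigma}
\begin{proof}
By scaling, take $\sigma_\star=1$. Let $Y_1$ be the projection of $Y$ on the column space, and let $W=\|Y-Y_1\|^2$. Then $W\sim\chi^2_{n-d}$ is independent of $Y_1$. Since $n-d\ge2$, its density is bounded by $1/2$.

Let $N(y_1,\sigma^2)$ be the largest support size among the maximizers of $\ell(\sigma^2,\cdot)$. The triples $(y_1,\sigma^2,\gamma)$ in which $\gamma$ is a maximizer form a relatively closed set. Hence each set $\{N\ge k\}$ is the projection of a $\sigma$-compact set, and $N$ is measurable. In Section \ref{proof:main}, the integrand of (\ref{eq:cov}) was bounded from below for every minimizer. So Corollary \ref{coro} holds with $N$ in place of $\hat s$. With $k_0=d/(1+\theta)+u$, this gives
\begin{equation}\label{eq:fixed}
\PP\big(N(Y_1,\sigma^2)\ge k_0\big)\le e^{-2u^2/d}\qquad\mbox{for every fixed }\sigma^2\ge\theta.
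\end{equation}

Fix $y_1$. Write $\gamma=\sigma^2\omega$, $G_\omega=\Id+X\mathsf{diag}(\omega)X'$ and $a(\omega)=y_1'G_\omega^{-1}y_1$. Maximizing first in $\sigma^2$, we see that $\hat\omega$ minimizes
\[\log\det G_\omega+n\log(W+a(\omega)),\]
and that $V\eqdef n\hat\sigma^2=W+a(\hat\omega)$. The minimum is attained whenever $W>0$, and $W\le V\le\|Y\|^2$.

Consider two values $W<\tilde W$, and let $a$ and $\tilde a$ be the values of $a(\cdot)$ at corresponding minimizers. Adding the two optimality inequalities gives
\[(W+a)(\tilde W+\tilde a)\le(W+\tilde a)(\tilde W+a),\]
that is $a\le\tilde a$. Hence $\tilde V-V\ge\tilde W-W$. For fixed $y_1$, therefore, $W$ is a $1$-Lipschitz function of $V$. Such a function does not increase Lebesgue measure, so $\PP(V\in E\mid Y_1=y_1)\le\frac12\mathrm{Leb}(E)$ for every Borel set $E$. We apply this to
\[E=\{x\in[\theta n,2n]:\;N(y_1,x/n)\ge k_0\}.\]
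Since $\hat s\le N(Y_1,V/n)$, Fubini's theorem and (\ref{eq:fixed}) give
\[\PP(\hat s\ge k_0,\;\theta n\le V\le2n)\le\frac12\int_{\theta n}^{2n}\PP\big(N(Y_1,x/n)\ge k_0\big)\rmd x\le ne^{-2u^2/d}.\]
The first claim now follows from $W\le V\le\|Y\|^2$. For the second, take any $\theta\in(0,1-\kappa)$ and $u=\sqrt{d\log n}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:single}}\label{proof:single}
\begin{proof}
Let $\mathcal N$ be a finite $m^{-1/2}$-net of the unit sphere of $\rset^m$, with at least $m^2$ points. In $\rset^{1+m}\times\rset^{1+m}$, take as columns
\[x_0=\big((1,0),(1,0)\big),\qquad x_{1,w}=\big((1,w),0\big),\qquad x_{2,w}=\big(0,(1,w)\big),\qquad w\in\mathcal N.\]
They satisfy H\ref{A2}. By Lemma \ref{lem:local}, $\hat s\le2m+2$, so some column is selected with probability at most $(m+1)/m^2$. We show that $x_0$ is selected with probability tending to one as $m\to\infty$.

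Write $Y=((a_1,Y_1),(a_2,Y_2))$, so that $a_i=O_P(1)$ and $\|Y_i\|=\sqrt m+O_P(1)$. Let $w_i\in\mathcal N$ be closest to $Y_i/\|Y_i\|$. Then
\[Y=\sqrt m\,(x_{1,w_1}+x_{2,w_2}-x_0)+e,\qquad\|e\|=O_P(1).\]
Since $\Phi(e)\le\|e\|^2$, Lemma \ref{lem:sub} gives
\begin{equation}\label{eq:three}
\Phi(Y)\le3\log m+O_P(1).
\end{equation}

Now let $\gamma$ be any point of $\Theta$ with $\gamma_0=0$. Then $L(Y,\gamma)$ is the sum over $i=1,2$ of terms of the form
\[\log\det(\Id+G)+\bar y'(\Id+G)^{-1}\bar y,\qquad\bar y=(a_i,Y_i),\qquad G=\sum_w\gamma_{i,w}(1,w)(1,w)'.\]
We work on the event where $|a_i|\le\|Y_i\|/100$ for both $i$, whose probability tends to one. Let $\lambda$ be the largest eigenvalue of $G$, let $\xi$ be a corresponding unit eigenvector, and set $\Lambda=\Tr(G)-\lambda$. Then $\det(\Id+G)\ge(1+\lambda)(1+\Lambda)$. The quadratic term is at least $\|Y_i\|^2/(1+\lambda)$, and we claim that it is also at least $\|Y_i\|^2/(5(1+\Lambda))$.

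This is clear if $\Lambda\ge\lambda/2$. Otherwise, we use the fact that the first diagonal entry of $G$ is half of its trace:
\[\tfrac12(\lambda+\Lambda)=G_{11}\le\lambda\xi_1^2+\Lambda.\]
This gives $\xi_1^2\ge1/4$, hence $|\xi'\bar y|\le|a_i|+\frac{\sqrt3}2\|Y_i\|\le0.88\|Y_i\|$. The projection of $\bar y$ on $\xi^\perp$ therefore has squared norm at least $\|Y_i\|^2/5$. The eigenvalues of $G$ on $\xi^\perp$ are at most $\Lambda$, and the claim follows.

Averaging the two lower bounds, and using $\log x+c/x\ge\log c$, we see that the $i$-th term is at least
\[\log(1+\lambda)+\frac{\|Y_i\|^2}{10(1+\lambda)}+\log(1+\Lambda)+\frac{\|Y_i\|^2}{10(1+\Lambda)}\ge2\log\frac{\|Y_i\|^2}{10}.\]
So the minimum of $L(Y,\gamma)$ subject to $\gamma_0=0$ is at least $4\log m-O_P(1)$. Comparing with (\ref{eq:three}) proves the result.
\end{proof}

\subsection{Proof of Proposition \ref{prop:q}}\label{proof:q}
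\begin{proof}
The likelihood of a block-diagonal design separates over the blocks, so it is enough to treat $d=2$. For small $\theta>0$, take the columns $x_\pm=(\cos\theta,\pm\sin\theta)$ and $x_3=(0,1)$. Let $\varphi$ be the standard normal density, and set
\[f\eqdef\PE\left[|Z|\mathbf 1_{\{|Z|>1\}}\right]=2\varphi(1),\qquad\zeta\eqdef\PE\left[|Z|^{-1}\mathbf 1_{\{|Z|>1\}}\right].\]

By (\ref{eq:kkt}), $\hat s=0$ implies $|Y_2|\le1$ and $|Y_1|\cos\theta+|Y_2|\sin\theta\le1$. Since $\PE[|Z|\mathbf 1_{\{|Z|\le1\}}]=2\varphi(0)-f$, we get
\[\PP(\hat s=0)\le(1-q)^2-\theta f\,(2\varphi(0)-f)+O(\theta^2).\]

Next, fix $j$, and let $(z,w)$ be the coordinates of $Y$ in the basis formed by $x_j$ and its rotation by $\pi/2$. The variable $\omega=w\,\mathsf{sign}(z)$ is standard normal and independent of $z$. If $\I_{\hat\gamma}=\{j\}$, then (\ref{eq:kkt}) gives $|z|>1$ and $C=\mathsf{diag}(z^2,1)$ in this basis. For another column, at angle $\vartheta$ from $x_j$, condition (\ref{eq:kkt}) becomes $\omega^2+2\omega\cot\vartheta/|z|\le1$. Equivalently,
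\[-\psi\left(-\frac{\cot\vartheta}{|z|}\right)\le\omega\le\psi\left(\frac{\cot\vartheta}{|z|}\right),\qquad\psi(x)\eqdef\sqrt{1+x^2}-x.\]
Note that $\psi(x)=1-x+O(x^2)$ near $0$, and that $\psi(x)\le1/(2x)$ for $x>0$.

For $j=3$, the two other columns have $\cot\vartheta=\pm\tan\theta$, so $|\omega|\le\psi(\tan\theta/|z|)$. Hence
\[\PP(\I_{\hat\gamma}=\{3\})\le q(1-q)-\theta f\zeta+O(\theta^2).\]
For $j=+$, the angles are $\pi/2-\theta$ and $-2\theta$, so $-\frac12|z|\tan2\theta\le\omega\le\psi(\tan\theta/|z|)$. Hence
\[\PP(\I_{\hat\gamma}=\{+\})\le\tfrac12q(1-q)-\tfrac12\theta f\zeta+\theta f\varphi(0)+O(\theta^2).\]
By symmetry the same bound holds for $j=-$. Combining these estimates,
\[\PE[\hat s]\ge2-2\,\PP(\hat s=0)-\PP(\hat s=1)\ge2q+2\theta f\,(\varphi(0)-f+\zeta)+O(\theta^2).\]
By the Cauchy--Schwarz inequality, $\zeta\ge q^2/f>0.2$, whereas $f-\varphi(0)<0.09$. Therefore $\PE[\hat s]>2q$ for $\theta$ small enough.
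\end{proof}

\end{document}
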